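# Kinks and the Number of Colors of a Markov Modulated Fluid Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

A colored Markov-modulated fluid queue (MMFQ) stores its fluid as a stack of ordered colors, and the color on top steers the background process. Both colors and background states act as memory. We ask how many colors are needed to produce a given fluid level process when the number of background states is unrestricted.

We show that colors leave a trace in the joint density of the peaks and valleys of the level, in the form of **nested kinks**. If the matrices of a representation may have entries of either sign, the least number of colors is exactly one more than the largest order of a nonzero kink. It can be computed with polynomially many arithmetic operations. For genuine rate matrices this number is a lower bound, which can be far from tight in degenerate cases. It nevertheless shows that almost every MMFQ with $C$ colors needs all $C$, and that the workload of the MMAP[L]/PH[L]/1/N/LCFS queue with irreducible arrivals needs exactly $N$. With fewer colors than the bound, the total variation error cannot decay faster than a power of the number of states.

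## 1 Introduction

A Markovian model is rarely determined by the process that it generates, so it is natural to look for its smallest representation. For phase-type distributions and hidden Markov chains, this question has two versions. If negative entries are allowed, the minimal order is found by linear algebra, while the order of a genuinely Markovian representation can be much larger [6, 10]. Representations without sign constraints also underlie rational arrival processes [1] and the fluid queues they modulate [4].

Van Houdt [11] recently added a second kind of memory to the classic MMFQ by coloring its fluid. This gives efficient algorithms for several queues with exponentially large state spaces, and a Brownian version has since been developed [3]. Appendix A of [11] gives a sufficient condition under which a colored MMFQ reduces to a classic one. To our knowledge, no necessary condition is known, and it has not been shown that even a third color does anything that extra background states cannot do.

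In this paper we show that **the need for colors can be read from the law of the fluid level**. For example, take an M/M/1/2 queue with preemptive Last-Come-First-Served (LCFS) service and a busy period with three jobs. Let $m_1$ and $m_2$ be the workloads found by the second and third job. The density of such a busy period is positive when $m_2<m_1$. It is zero when $m_2>m_1$, because the third job would then find the queue full. In a classic MMFQ the density is analytic, so it cannot have such a *kink*.

Kinks can be nested, and each level of nesting requires another color. Our main result is that they are **the only obstruction when signs are unrestricted**: if all kinks of order $k$ vanish, then $k$ colors suffice. For genuine rate matrices we obtain the exact number of colors for almost all rates and for the finite-capacity applications of [11]. We do not determine it in every case, and we show that kinks alone cannot do so.

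Several ingredients have earlier roots. Splitting a busy period at its lowest valley is standard for fluid queues [7] and codes it as a tree [9]. Our density formula is a continuous analogue of a recognizable tree series [5]. The construction in Section 8.3 is in the spirit of Lewin's triangular representation of algebras [8]. Automata that store finitely many depths of a tree were studied in a deterministic setting in [2]. The proofs below do not rely on these results.

Section 2 recalls the model, and Section 3 introduces path densities and kinks. The main result is stated in Section 4. Special cases, applications and approximations are treated in Sections 5, 6 and 7. Section 8 contains the proof of the main result, and Section 9 concludes.

## 2 The colored Markov-modulated fluid queue

We use the notation of [11]. The fluid is stacked in colors from $\{1,\dots,C\}$, increasing from bottom to top. Suppose color $c$ is on top. Fluid of color $c$ is added at rate 1 while the background state is in $S_+^{(c)}$. Fluid is removed from the top at rate 1 while the state is in $S_-$. These sets are finite and nonempty. The background process has the following rates.

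- $T_{++}^{(c)},T_{+-}^{(c)},T_{-+}^{(c)},T_{--}^{(c)}$ hold the rates of transitions that keep the top color $c$.
- $T_{++}^{(c,\ell)}$ and $T_{-+}^{(c,\ell)}$, for $\ell>c$, hold the rates from $S_+^{(c)}$ and $S_-$ to $S_+^{(\ell)}$. These transitions start a layer of color $\ell$.
- $T_{--}^{(0)}$ and $T_{-+}^{(0,\ell)}$ apply when the queue is empty.

The diagonal entries of $T_{++}^{(c)}$ and $T_{--}^{(c)}$ are minus the total outgoing rates. The case $C=1$ is the classic MMFQ.

The queue starts empty, with background distribution $\beta$ on $S_-$. The *level process* records only the total amount of fluid. We write $\chi_+$ for the least number of colors of a colored MMFQ, with any finite number of states, whose level process has the same law.

## 3 Path densities and their kinks

**Paths.** A busy period is described by the heights of its successive peaks and valleys,
$$B=(p_1,m_1,p_2,\dots,m_{r-1},p_r),\qquad 0<m_i<\min(p_i,p_{i+1}).$$
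A *path* $\omega=(\tau_0,B_1,\tau_1,\dots,B_q,\tau_q)$, with $q\ge0$, alternates idle times and busy periods. Let $f(\omega)$ be the joint density of $\tau_0,B_1,\dots,B_q$ on the event that the next idle period exceeds $\tau_q$. The law of the level process determines $f$. The converse holds if all busy periods are almost surely finite.

A *tie* is a pair $i<j$ of valleys of one busy period with $m_i=m_j$ and with all valleys between them strictly higher. In a path without ties, every block of consecutive valleys of a busy period has a unique lowest one.

**A formula for the density.** Let $\mathcal X$ be the space of tuples $X=(X_1,\dots,X_C)$, where $X_c$ is a real $|S_+^{(c)}|\times|S_-|$ matrix. Define
$$H_0(X)=\sum_{\ell\ge1}T_{-+}^{(0,\ell)}X_\ell,\qquad H_c(X)=T_{-+}^{(c)}X_c+\sum_{\ell>c}T_{-+}^{(c,\ell)}X_\ell .$$
We equip $\mathcal X$ with an element $t$, a linear map $A$ and a bilinear product $\circ$:
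$$t_c=T_{+-}^{(c)},\qquad (AX)_c=T_{++}^{(c)}X_c+X_cT_{--}^{(c)}+\sum_{\ell>c}T_{++}^{(c,\ell)}X_\ell,\qquad (X\circ Y)_c=X_cH_c(Y).$$
In this notation the Riccati equations of [11] read $t+A\Psi+\Psi\circ\Psi=0$. For real $m$, set
$$X\circ_mY=e^{Am}\big(e^{-Am}X\circ e^{-Am}Y\big),$$
so that
$$e^{As}(X\circ_mY)=(e^{As}X)\circ_{m+s}(e^{As}Y).\tag{1}$$
For a busy period without ties, define
$$v(B)=e^{Ap_1}t\circ_{m_1}e^{Ap_2}t\circ_{m_2}\cdots\circ_{m_{r-1}}e^{Ap_r}t,\tag{2}$$
where the product is bracketed by **splitting repeatedly at the lowest valley**. Let $m$ be the height of the lowest valley, and let $B'$ and $B''$ be the parts to its left and right, lowered by $m$. By (1),
$$v(B)=e^{Am}\big(v(B')\circ v(B'')\big).\tag{3}$$

**Lemma 1.** *For paths without ties, $f(\omega)=\beta M(\omega)\mathbf 1$, where $\mathbf 1$ is a column of ones and*
$$M(\omega)=e^{T_{--}^{(0)}\tau_0}H_0(v(B_1))\,e^{T_{--}^{(0)}\tau_1}\cdots H_0(v(B_q))\,e^{T_{--}^{(0)}\tau_q}.$$

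*Proof.* Start in $i\in S_+^{(c)}$ with color $c$ on top. We claim that $(v(B)_c)_{ij}$ is the density of the event that the excursion above the initial level is $B$ and ends in state $j$.

Expanding $e^{Am}$ in the terms of $A$ that change color gives
$$(e^{Am}X)_c=\sum_{c=c_0<\dots<c_n}\ \int_{x_0+\dots+x_n=m}e^{T_{++}^{(c_0)}x_0}T_{++}^{(c_0,c_1)}\cdots e^{T_{++}^{(c_n)}x_n}\,X_{c_n}\,e^{T_{--}^{(c_n)}x_n}\cdots e^{T_{--}^{(c_0)}x_0},$$
where all $x_i\ge0$ and there is no integral when $n=0$. The factors to the left of $X_{c_n}$ describe an ascent of height $m$ that lays down these colors. The factors to its right describe the descent through the same layers.

For a single peak, the two are separated by a turn, so $X=t$. Otherwise they are separated by $B'$, a turn with color $c_n$ on top, and $B''$. By induction $X=v(B')\circ v(B'')$, and (3) proves the claim. The change of variables from durations to heights has Jacobian one. The Markov property at level zero now gives the lemma. ∎

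**Signed representations.** A *signed representation of $f$ with $k$ colors* consists of matrices of the shapes in Section 2, with $C=k$ and arbitrary real entries, together with real vectors replacing $\beta$ and $\mathbf 1$. We require that the formula of Lemma 1 yields $f$ on all paths without ties. Let $\chi$ be the least $k\ge1$ for which one exists. Clearly
$$\chi\le\chi_+\le C.$$

**Kinks.** Consider a path with exactly $k\ge1$ ties $(i_1,j_1),\dots,(i_k,j_k)$, which lie in one busy period and are *nested*:
$$i_1<\dots<i_k<j_k<\dots<j_1.$$
Near this path, the bracketing in (2) depends only on the signs $\sigma_s$ of $m_{i_s}-m_{j_s}$. On each of the $2^k$ resulting regions, $f$ therefore agrees with a unique entire function $f_\sigma$ of all heights and idle times. We call
$$\Delta f=\sum_{\sigma\in\{-1,1\}^k}\sigma_1\cdots\sigma_k\,f_\sigma$$
a **kink of order $k$**. It *vanishes* if it is identically zero. Kinks depend only on $f$ and not on its representation.

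## 4 The number of colors

A tie can be resolved in two ways. Their difference is the *associator*
$$[X,Y,Z]_{a,b}=(X\circ_aY)\circ_bZ-X\circ_a(Y\circ_bZ).$$
An *expression* is built from leaves $e^{Ap}t$ by products $\circ_m$ and associators, each with its own real parameters. It has *order $k$* if it contains exactly $k$ associators, each after the first lying inside the middle argument of the previous one.

Let $I_k\subseteq\mathcal X$ be the span of the values of all expressions of order $k$. Let $R$ be the span of the rows $\beta M(\omega)$, and $O$ the span of the columns $M(\omega)\mathbf 1$.

**Theorem 1.** *For any colored MMFQ and any $k\ge1$, the following are equivalent:*

*(a) $f$ has a signed representation with $k$ colors;*

*(b) all kinks of order $k$ vanish;*

*(c) $wH_0(X)o=0$ for all $w\in R$, $X\in I_k$ and $o\in O$.*

*Moreover, $\chi$ can be computed with a number of arithmetic operations and zero tests that is polynomial in the number of background states.*

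The proof is given in Section 8. In particular, $\chi=1$ exactly when $f$ continues analytically across every single tie. The next corollary shows that colors can typically not be traded for states at all.

**Corollary 1.** *Let $W_c=H_c(t)$. If*
$$\beta\Big(\prod_{c=1}^{C}T_{-+}^{(c-1,c)}T_{+-}^{(c)}\Big)(W_{C-1}-W_C)\cdots(W_1-W_2)\,\mathbf 1\neq0,\tag{4}$$
*then $\chi=\chi_+=C$. For given state sets and $\beta$, this holds for Lebesgue-almost all transition rates.*

*Proof.* Suppose $Y_\ell=0$ for $\ell>c+1$. Expanding the products shows that $[t,Y,t]_{0,0}$ vanishes in all components above $c$, and that its component $c$ is
$$T_{+-}^{(c)}T_{-+}^{(c,c+1)}Y_{c+1}(W_c-W_{c+1}).$$
Starting from $Y=t$ and applying this $C-1$ times gives an $X\in I_{C-1}$ for which $\beta H_0(X)\mathbf 1$ is the left side of (4). Theorem 1 yields the first claim.

The left side of (4) is a polynomial in the rates. To see that it is nonzero, set all entries of $T_{-+}^{(c)}$ equal to $x_c$ and all other rates equal to one. Each $W_c$ is then a multiple of the all-ones matrix, and the $x_c$ can be chosen to make these multiples distinct. ∎

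## 5 Some Special Cases

### 5.1 Color dependent rates with $\chi_+=1$

The condition in Appendix A of [11] requires that $T_{--}^{(c)}$ does not depend on $c$. This is not necessary for a reduction to one color.

Let $J$ be the $2\times2$ exchange matrix and $\lambda=(\lambda_1,\lambda_2)^T$. Consider a stable classic MMFQ with
$$T_{++}=-\mu,\quad T_{+-}=(\mu,0),\quad T_{-+}=\lambda,\quad T_{--}=\kappa(J-I)-\mathrm{diag}(\lambda).$$
Define a 2-colored MMFQ with the same boundary rates, whose busy periods start in color 1. Let $T_{-+}^{(1,2)}=0$ and
$$T_{++}^{(1)}=-\mu-\kappa,\quad T_{++}^{(1,2)}=\kappa,\quad T_{+-}^{(1)}=(\mu,0),\quad T_{-+}^{(1)}=\lambda,\quad T_{--}^{(1)}=-\mathrm{diag}(\lambda).$$
Color 2 behaves as the classic MMFQ with the two states of $S_-$ exchanged.

The pairs $(X,XJ)$ form a subspace that contains $t$ and is closed under $A$ and $\circ$. On this subspace both operations act on $X$ as in the classic MMFQ. By Lemma 1 the two level processes have the same law. In effect, the color boundary draws in advance the height of a switch that occurs during a later descent.

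### 5.2 No kinks, but many genuine colors

The signs in Theorem 1 cannot be dispensed with.

**Proposition 1.** *For every $r\ge1$ there is a colored MMFQ with $\chi=1$ and $\chi_+\ge r+1$.*

*Proof.* The colors are the subsets of $\{1,\dots,r\}$, numbered so that each set precedes its supersets. The queue evolves as follows.

- A busy period starts at rate 1, with color $\emptyset$.
- A rising level turns at rate 1. While it rises, each missing element is added to the top color at rate 1.
- A falling level turns at rate 1, without a color change, until $r$ valleys have occurred.
- Valley $i\le r$ is *good* if $i$ belongs to the top color at that moment. If all $r$ valleys are good, one more valley may occur, at rate 1. No other valleys occur.

The additions of the elements can be generated by $r$ independent Poisson processes along the added fluid. Given the path up to valley $r$, all valleys are therefore good with probability $\prod_{i\le r}(1-e^{-m_i})$. Hence $f$ is a single entire function once the numbers of peaks are fixed, and $\chi=1$.

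Now take one busy period with $r+1$ valleys. Fix the idle times, the peaks and $m_{r+1}$, and let $m_i=x_1+\dots+x_i$ for $i\le r$, with small $x_j>0$. As $x\to0$, we have $f=(\alpha+o(1))\,m_1\cdots m_r$ for some $\alpha>0$. Let *slice $i$* be the first $x_i$ units of fluid added in ascent $i$. All slices are removed during the final descent.

Consider any colored MMFQ with these densities. Write $f=\sum_nf_n$, where $n_i$ counts the background transitions, turns excluded, that occur while slice $i$ is added or removed. Call $n$ *feasible* if it arises from a sequence of transitions with positive rates. Expanding the exponentials by transitions shows that
$$f_n=(\alpha_n+o(1))\prod_i x_i^{n_i},\qquad\alpha_n>0,$$
for feasible $n$, and $f_n=0$ otherwise. The terms with $\sum_i n_i>r$ add up to $O(|x|^{r+1})$.

Since $f_n\le f$, letting $x_1=\dots=x_i\to0$ shows that every feasible $n$ satisfies
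$$n_1+\dots+n_i\ge i\qquad(i\le r).\tag{5}$$
The product $m_1\cdots m_r$ contains the monomial $x_1\cdots x_r$. Comparing terms of degree $r$ thus shows that $n=(1,\dots,1)$ is feasible.

Take a sequence of transitions with these counts. Suppose that neither the transition in slice $i$ nor the turn at valley $i$ starts a new color. That transition can then be moved to just above $m_i$, within the same ascent or descent, without changing any rate. This contradicts (5). So $r$ color boundaries are present at the last peak, which requires $r+1$ colors. ∎

## 6 Applications

We consider the two applications of [11], starting from an empty system. As in that paper, each upward jump is replaced by an ascent at rate 1. The original path and the modified path determine each other, so the lower bounds below also apply to colored MMFQs with fluid jumps.

- In the MMAP[L]/PH[L]/1/N[L]/LCFS queue, service is preemptive resume and the level is the workload. A type-$\ell$ job is accepted if fewer than $N_\ell$ jobs are present. If $N=\max_\ell N_\ell$ is finite, [11] uses $N$ colors.
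- In the job cascade, a level-$c$ job in service, with $c<C$, spawns preempting jobs of level $c+1$ at rate $\gamma_c$. The fluid is the remaining work of the job in service and its ancestors, and [11] uses $C$ colors.

**Corollary 2.** *Assume that the arrival process is irreducible.*

*(i) If $N$ is finite and some type with $N_\ell=N$ has a positive arrival rate, the LCFS queue has $\chi=\chi_+=N$.*

*(ii) If the arrival rate and all $\gamma_c$ are positive, the cascade has $\chi=\chi_+=C$.*

*Proof.* For (i), let the *depth* of a subexpression of (2) be one plus the number of products that contain it in their right factor. The depth of a leaf is the number of jobs present at that peak.

A path with one busy period and no ties has density zero if some leaf has depth above $N$. Otherwise its density is positive. Indeed, phase-type densities are positive on $(0,\infty)$, and by irreducibility an accepted arrival can occur after any positive time spent with fewer than $N$ jobs.

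Write $\bullet$ for a leaf, and let $Z_s=\bullet\circ(\bullet\circ(\cdots))$ have $N-s$ leaves. Omitting heights, define
$$Y_N=\bullet,\qquad Y_s=[\bullet,Y_{s+1},Z_s]\quad(s=N-1,\dots,1).$$
However the associators are resolved, $Y_s$ has depth $s$. The deepest leaf of $Z_s$ has depth $N$ in $(\bullet\circ Y_{s+1})\circ Z_s$ and depth $N+1$ in $\bullet\circ(Y_{s+1}\circ Z_s)$.

For $N\ge2$, the expression $Y_1$ gives a kink of order $N-1$ (Lemma 2 below). Exactly one of its terms $f_\sigma$ is nonzero, so the kink does not vanish and $\chi\ge N$. The proof of (ii) is the same, with $C$ in place of $N$. ∎

## 7 Approximation with fewer colors

With too few colors one can still approximate the level process. Let $d_q$ be the total variation distance between the given level process and an approximating one, both stopped at the end of busy period $q$.

**Theorem 2.** *Fix a colored MMFQ with $C$ colors.*

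*(i) If $1\le k<\chi$, there are $q\ge1$ and $\alpha,\gamma>0$ such that every colored MMFQ with $k$ colors and $n$ background states has $d_q\ge\alpha n^{-\gamma}$.*

*(ii) Fix $q$ and assume that busy period $q$ ends at a time with finite mean. As $\varepsilon\to0$, there are classic MMFQs with $O(\varepsilon^{-9(C+1)})$ states and $d_q=O(\varepsilon)$.*

When both parts apply, the best error lies between two powers of $1/n$. We have not optimized the exponents. The proofs are in Appendices A and B.

## 8 Proof of Theorem 1

Sections 8.1 and 8.2 do not use the signs of the entries, so they apply to signed representations as well.

### 8.1 Kinks and associators

**Lemma 2.** *The kinks of order $k$ are exactly the functions $\beta M(\omega')H_0(E)M(\omega'')\mathbf 1$, where $E$ is an expression of order $k$ and the busy periods of $\omega'$ and $\omega''$ have fixed bracketings.*

*Proof.* Take a busy period with exactly $k$ nested ties and split it repeatedly at its lowest valleys. There are never three lowest valleys, as these would give two ties that are not nested. So each tie causes a split into three parts, and the later ties lie in the middle part. All other splits have two parts.

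If a tie has heights $a$ and $b$, then $a>b$ gives $(X\circ_aY)\circ_bZ$, while $a<b$ gives $X\circ_a(Y\circ_bZ)$. By multilinearity, the signed sum $\Delta f$ replaces each tie by an associator.

Conversely, take an expression of order $k$. Give each operation the height $1+h$, where $h$ is the number of operations that enclose it, and make all peaks higher than all valleys. Distinct operations of equal height are separated by a lower valley. Hence the only ties are those of the $k$ associators, and these are nested. ∎

Lemma 2 and the definitions of $R$, $I_k$ and $O$ show that **(b) and (c) are equivalent**.

Write $V=I_0$. An *ideal* is a subspace of $V$ that is closed under $A$ and under multiplication by $V$ on either side. Let $L_X$ be the map $Y\mapsto X\circ Y$ on $V$. Let $\mathcal L$ be the span of the maps $Y\mapsto X\circ_aY$ on $V$, over $X\in V$ and real $a$.

**Lemma 3.**

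1. *$V$ is spanned by the $v(B)$. It is the smallest subspace that contains $t$ and is closed under $A$ and $\circ$.*
2. *$\mathcal L$ is the smallest space that contains all $L_X$, $X\in V$, and is closed under $\Lambda\mapsto A\Lambda-\Lambda A$.*
3. *$I_{j+1}$ is the smallest ideal that contains $(\Lambda Y)\circ Z-\Lambda(Y\circ Z)$ for all $\Lambda\in\mathcal L$, $Y\in I_j$ and $Z\in V$. In particular, $I_{j+1}\subseteq I_j$.*
4. *$R$ and $O$ are the smallest spaces that contain $\beta$ and $\mathbf 1$, respectively, and are invariant under $T_{--}^{(0)}$ and all $H_0(X)$, $X\in V$.*

*Proof.* A subspace is invariant under a linear map if and only if it is invariant under its exponentials. By (1), $e^{As}$ adds $s$ to every parameter of an expression. So each $I_j$ is invariant under $A$, and is an ideal. Also, closure under $A$ and $\circ$ implies closure under every $\circ_m$, which gives the minimality in item 1.

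An expression of order 0 equals $v(B)$ on an open set of parameters. By analyticity, its values on this set span all its values. This completes item 1.

Item 2 follows from $X\circ_aY=e^{Aa}L_{e^{-Aa}X}\,e^{-Aa}Y$. For item 3, use (1) to shift the second parameter of the outermost associator to zero. Item 4 follows from item 1 and the product form of $M(\omega)$, letting idle times tend to zero. ∎

Each space in Lemma 3 is obtained by applying linear or bilinear maps to a basis until the dimension stops growing. All dimensions are at most $(\dim\mathcal X)^2$. Testing (c) for $k=1,\dots,C$ therefore takes polynomially many operations.

### 8.2 Each level of nesting requires a color

Consider a signed representation with $k$ colors. Let $F_c$ consist of the tuples $Y$ with $Y_\ell=0$ for $\ell>c$. This space is closed under $A$ and under multiplication by arbitrary tuples on either side. For $Y\in F_c$ we have
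$$(e^{As}Y)_c=e^{T_{++}^{(c)}s}\,Y_c\,e^{T_{--}^{(c)}s}.$$
It follows that $(X\circ_aY)_c=PY_c$ and $(Y\circ_bZ)_c=Y_cQ$, where
$$P=e^{T_{++}^{(c)}a}(e^{-Aa}X)_c\,T_{-+}^{(c)}\,e^{-T_{++}^{(c)}a},\qquad Q=e^{-T_{--}^{(c)}b}H_c(e^{-Ab}Z)\,e^{T_{--}^{(c)}b}.$$
These matrices do not depend on $Y$. Component $c$ of $[X,Y,Z]_{a,b}$ is thus $(PY_c)Q-P(Y_cQ)=0$, so the associator lies in $F_{c-1}$.

Every expression of order $k$ therefore lies in $F_0=\{0\}$. By Lemma 2, **(a) implies (b)**.

### 8.3 Construction of a representation with $k$ colors

Assume (c). The idea is to evaluate (2) from left to right. At each valley, one term proceeds as if no later valley were lower. A second term starts a new color, which marks the height of the valley, and corrects the first term when the level returns to that height. Condition (c) allows us to omit the correction in color $k$.

**The spaces.** Let $U_0$ be $R$ modulo the rows that vanish on $O$. By Lemma 3, the matrices $T_{--}^{(0)}$ and $H_0(X)$, $X\in V$, act on $U_0$. For $c=1,\dots,k$, define
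$$V_c=V/I_{k-c+1},\qquad P_c=\{\text{linear maps }V_c\to U_{c-1}\},\qquad U_c=(P_c\otimes V_c)/N_c,$$
where $N_c$ is spanned by the elements
$$\varphi\Lambda\otimes y-\varphi\otimes\Lambda y,\qquad\varphi\in P_c,\ \Lambda\in\mathcal L,\ y\in I_{k-c}.\tag{6}$$
The operations $A$, $\circ$ and $\Lambda$ pass to $V_c$ because $I_{k-c+1}$ is an ideal. We put $P_{k+1}=U_{k+1}=\{0\}$, in line with $V/I_0=\{0\}$. With color $c$ on top, the space $P_c$ is used during ascents and $U_c$ during descents.

**The maps.** For $c=1,\dots,k$, define linear maps by
$$\begin{aligned}
\mathsf{rise}_c&:P_c\to P_c,&\varphi&\mapsto\varphi A,\\
\mathsf{peak}_c&:P_c\to U_c,&\varphi&\mapsto\varphi\otimes t,\\
\mathsf{fall}_c&:U_c\to U_c,&\varphi\otimes x&\mapsto\varphi\otimes Ax-\varphi A\otimes x,\\
\mathsf{turn}_c&:U_c\to P_c,&\varphi\otimes x&\mapsto\varphi L_x,\\
\mathsf{open}_c&:U_c\to P_{c+1},&\varphi\otimes x&\mapsto\big(z\mapsto\varphi\otimes(x\circ z)-\varphi L_x\otimes z\big),\\
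\mathsf{close}_c&:U_c\to U_{c-1},&\varphi\otimes x&\mapsto\varphi(x).
\end{aligned}$$
By (6), the map $\mathsf{open}_c(\varphi\otimes x)$ vanishes on $I_{k-c}$, so it does belong to $P_{c+1}$. For $c=k$ it is zero. At level zero, set
$$\mathsf{fall}_0(w)=wT_{--}^{(0)},\qquad\mathsf{open}_0(w)=\big(x\mapsto wH_0(x)\big).$$
The latter belongs to $P_1$ precisely because of (c).

We must check that the last four maps respect the relations (6). By Lemma 3,
$$(\Lambda y)\circ z=\Lambda(y\circ z)\quad\text{in }V_c,\qquad\text{for }y\in I_{k-c},\ z\in V.\tag{7}$$

- The map $\mathsf{close}_c$ clearly sends (6) to zero.
- The map $\mathsf{turn}_c$ sends (6) to $z\mapsto\varphi\big(\Lambda(y\circ z)-(\Lambda y)\circ z\big)$, which is zero by (7).
- By the previous item and (7), $\mathsf{open}_c$ sends (6) to $z\mapsto\varphi\Lambda\otimes(y\circ z)-\varphi\otimes\Lambda(y\circ z)$. These values lie in $N_c$, since $y\circ z\in I_{k-c}$.
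- On $P_c\otimes V_c$, the map $\exp(s\,\mathsf{fall}_c)$ sends $\varphi\otimes x$ to $\varphi e^{-As}\otimes e^{As}x$. It thus sends (6) to the element of the same form given by $\varphi e^{-As}$, $e^{As}\Lambda e^{-As}$ and $e^{As}y$. Hence $N_c$ is invariant under $\mathsf{fall}_c$.

**The matrices.** The model of Section 2 has a single set $S_-$ and makes no transition when a color runs out. We therefore absorb the maps $\mathsf{close}_c$ into changes of basis.

Let $U=U_0\oplus\dots\oplus U_k$, with projections $\pi_c$, and let $U_{>c}$ be the sum of the summands with index above $c$. Define maps on $U$ by
$$G_0=\mathrm{id},\qquad G_c=G_{c-1}(\mathrm{id}+\mathsf{close}_c\,\pi_c).$$
They are invertible because $(\mathsf{close}_c\,\pi_c)^2=0$.

Take a basis of $U$ as the new set $S_-$ and a basis of $P_c$ as the new set $S_+^{(c)}$, adding an unused state if $P_c=\{0\}$. The new matrices, acting on row vectors, represent the following maps:
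$$\tilde T_{++}^{(c)}:\mathsf{rise}_c,\qquad\tilde T_{+-}^{(c)}:G_c\,\mathsf{peak}_c,\qquad\tilde T_{-+}^{(c)}:\mathsf{turn}_c\,\pi_cG_c^{-1},$$
$$\tilde T_{--}^{(c)}:G_c\,\mathsf{fall}_c\,\pi_cG_c^{-1},\qquad\tilde T_{-+}^{(c,c+1)}:\mathsf{open}_c\,\pi_cG_c^{-1}.$$
The second line includes $c=0$, and all other matrices are zero. The initial vector is the class of $\beta$ in $U_0$. The final vector represents $u\mapsto\pi_0(u)\mathbf 1$.

**Verification.** Let $\tilde v(B)$ be the value of (2) for the new matrices. Regard its component $c$ as a map $P_c\to U$, and put $\Theta_c(B)=G_c^{-1}\tilde v(B)_c$ and $\Theta_{k+1}=0$. We show by induction on the number of peaks that
$$\Theta_c(B)\varphi\equiv\varphi\otimes v(B)\pmod{U_{>c}},\qquad c=1,\dots,k.\tag{8}$$

For a single peak $p$, the left side is $\exp(p\,\mathsf{fall}_c)(\varphi e^{Ap}\otimes t)=\varphi\otimes e^{Ap}t$, as required. For more peaks, (3) gives
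$$\Theta_c(B)=e^{m\,\mathsf{fall}_c\pi_c}\Big[\Theta_c(B'')\,\mathsf{turn}_c+(\mathrm{id}+\mathsf{close}_{c+1}\pi_{c+1})\,\Theta_{c+1}(B'')\,\mathsf{open}_c\Big]\pi_c\,\Theta_c(B')\,e^{m\,\mathsf{rise}_c}.$$
Write $\psi=\varphi e^{Am}$, $x=v(B')$ and $z=v(B'')$. By induction, the bracket is applied to $\psi\otimes x$. Modulo $U_{>c}$, its first term gives $\psi L_x\otimes z$ and its second term gives
$$\mathsf{open}_c(\psi\otimes x)(z)=\psi\otimes(x\circ z)-\psi L_x\otimes z.$$
This includes $c=k$, where both sides are zero in $U_k$. The sum of the two terms is $\psi\otimes(x\circ z)$. The leftmost exponential fixes $U_{>c}$ and sends this sum to $\varphi\otimes e^{Am}(x\circ z)=\varphi\otimes v(B)$. This proves (8).

A whole busy period acts on $U$ as $G_1\Theta_1(B)\,\mathsf{open}_0\,\pi_0$. By (8), it sends $u$ to $\pi_0(u)H_0(v(B))$ modulo $U_{>0}$. An idle period of length $\tau$ multiplies $\pi_0(u)$ by $e^{T_{--}^{(0)}\tau}$. The new representation therefore yields $\beta M(\omega)\mathbf 1=f(\omega)$. Hence **(c) implies (a)**, and Theorem 1 is proved. ∎

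## 9 Conclusions and future work

We showed that the nesting depth of the kinks in the path density determines the least number of colors of a signed representation. For almost all colored MMFQs, and for the queues in Corollary 2, it follows that no color can be removed, however many background states are added.

Two questions remain open. The first is whether $\chi_+$ is computable in the degenerate cases, where Proposition 1 shows that nonnegativity imposes further constraints. The second concerns the number of states: our construction may use exponentially many in $\chi$, and we do not know the best trade-off between states and colors.

## A Proof of Theorem 2(i)

By Theorem 1, some kink $\Delta f$ of order $k$ does not vanish. Near the corresponding path, use the coordinates $y_s=m_{i_s}-m_{j_s}$ in place of $m_{i_s}$. Let $w$ collect the other variables.

Since $\Delta f$ is entire, we can fix the last idle time and choose a point $y^*$, a small box $W$ for the rest of $w$, and a small $\delta>0$ such that:

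- $|\Delta f(y^*,w)|$ is bounded away from zero on $W$;
- on $[-2\delta,2\delta]^k\times W$, the bracketing depends only on the signs of the $y_s$.

Let $g$ be the density of a model with $k$ colors and $n$ states, so that $\Delta g=0$. We construct a test function that annihilates $g$ but not $f$. The positive constants $\alpha_i$ below do not depend on $g$.

The coefficients of $\circ_a$ are linear combinations of the entries of $e^{Aa}\otimes e^{-Aa}\otimes e^{-Aa}$. As functions of $a$, they solve a linear differential equation with constant coefficients, of order $(\dim\mathcal X)^3$. Let $E_0$, of dimension $D_0$, be its solution space for the given queue. Let $E$ be the sum of $E_0$ and the corresponding space for $g$. Then $E$ is translation invariant and has dimension $D\le D_0+n^6$. Each valley occurs once in (2), so
$$f_\sigma(\cdot,w)\in E_0^{\otimes k},\qquad g_\sigma(\cdot,w)\in E^{\otimes k}.$$

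For $u\in E_0$, let $u_+=u\,1_{(0,\infty)}$ and $\|u\|=\max_{j<D_0}|u^{(j)}(0)|$. We claim that
$$\int_{-2\delta}^{2\delta}|u_+-h|\ge\alpha_1D^{-D_0}\|u\|\qquad\text{for all }h\in E.\tag{9}$$

Put $\eta=\delta/((D+1)D_0)$. Let $\theta_1,\dots,\theta_{D_0}$ be the characteristic roots of $E_0$, and write $\prod_j(1-e^{\theta_j\eta}\zeta)=\sum_l\kappa_l\zeta^l$. Then $\kappa_0=1$, $\sum_l|\kappa_l|\le\alpha_2$, and $\sum_l\kappa_lu(x-l\eta)=0$ for all $x$. Hence
$$b(x)=\sum_l\kappa_lu_+(x-l\eta)$$
is supported in $[0,D_0\eta]$ and equals $u$ on $(0,\eta)$. If $\delta$ is small enough, Taylor's formula gives
$$\int|b|\ge\int_0^\eta|u|\ge\alpha_3\eta^{D_0}\|u\|.$$

Let $\varepsilon$ be the left side of (9). The translates $b_i(x)=b(x-iD_0\eta)$, for $i=0,\dots,D$, have essentially disjoint supports in $[0,\delta]$. Replacing $u_+$ by $h$ in their definition gives functions $h_i\in E$ with $\int_0^\delta|b_i-h_i|\le\alpha_2\varepsilon$.

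These $D+1$ functions satisfy a nontrivial relation $\sum_i\xi_ih_i=0$. Therefore
$$\sum_i|\xi_i|\int|b|=\int_0^\delta\Big|\sum_i\xi_i(b_i-h_i)\Big|\le\alpha_2\,\varepsilon\sum_i|\xi_i|,$$
which proves (9).

By (9), the functional $u_++h\mapsto u(y_s^*)$ is well defined and has norm at most $\alpha_4D^{D_0}$ with respect to $L^1[-2\delta,2\delta]$. By the Hahn–Banach theorem, it is integration against a function $\lambda_s$ with $|\lambda_s|\le\alpha_4D^{D_0}$.

For $h\in E$ we have $\int_{-2\delta}^0\lambda_sh=-\int_0^{2\delta}\lambda_sh$. Using this in each coordinate gives
$$\int_{[-2\delta,2\delta]^k}(f-g)\prod_s\lambda_s(y_s)\,dy=\int_{[0,2\delta]^k}(\Delta f-\Delta g)\prod_s\lambda_s(y_s)\,dy=\Delta f(y^*,w).$$
Taking absolute values and integrating over $W$ yields $\int|f-g|\ge\alpha_5D^{-kD_0}$. If the path has $q-1$ busy periods, this integral is at most $2d_q$. The result follows with $\gamma=6kD_0$. ∎

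## B Proof of Theorem 2(ii)

Put $\theta=\varepsilon^{-1}$, $\delta=\varepsilon^3$ and $K=\varepsilon^{-8}$. The classic MMFQ stores the original background state, an integer counter $z$, and a list of colors with a mark for each.

- The counter starts at zero. While the level is positive, it moves one step in the direction of the level at rate $K$. It is confined to $|z|\le K(\theta+2)$.
- When a busy period starts, the list is reset to its first color, which is never removed during that period.
- Any later color is appended with the current value of $z$ as its mark. It is removed when $z$ drops below that mark.
- Above level zero, the original state uses the rates of the last color in the list. At level zero it uses the boundary rates.

This requires $O((K\theta)^{C+1})=O(\varepsilon^{-9(C+1)})$ states.

Uniformize the original transitions of both models with the same Poisson epochs, of a sufficiently large fixed rate $\nu$, and the same random choices. Each of the following events fails with probability $O(\varepsilon)$.

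1. Busy period $q$ of the colored MMFQ ends before time $\theta$. This follows from Markov's inequality.
2. At most $r=\lceil2\nu\theta\rceil$ epochs occur before time $\theta$. This follows from Chebyshev's inequality.
3. The positive levels of the classic MMFQ at the first $r$ epochs differ pairwise by more than $2\delta$. Given the past, the level at the next epoch has density at most $\nu$ on $(0,\infty)$, so the failure probability is at most $4\nu\delta r^2$.
4. Up to time $\theta$, the value $z/K$ stays within $\delta$ of the level of the classic MMFQ. Until this first fails, the confinement has no effect and the difference is a martingale with variance at most $\theta/K$. Doob's inequality bounds the failure probability by $\theta/(K\delta^2)$.

On these events, the counter values at the epochs before $\theta$ with positive level are ordered in the same way as the levels. Both the counter and the level are monotone between epochs.

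By induction over the epochs, the list therefore holds exactly the colors present in the colored MMFQ at each epoch with positive level. The two models thus make the same transitions. Their levels agree up to time $\theta$, so $d_q=O(\varepsilon)$. ∎
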